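# A Short Proof of the Rate–Cost Bound for Shaping Codes on Noiseless Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A shaping code can lower the average cost of its channel symbols by using more of them. Liu, Li, Huang, and Siegel bounded this trade-off for prefix-free finite-state codes, finite-alphabet i.i.d. sources, and noiseless channels on finite irreducible graphs. Their argument uses word-valued sources and a constrained optimization. In this paper, we derive the bound from Gibbs' inequality for a single codeword and a count of the lattice points in a rectangle. The proof uses no law of large numbers and no Lagrange multipliers, and it drops the assumption that the encoder is irreducible. We also give short proofs of the formula for the infimum of the total cost when no cycle has cost zero, of the equivalence theorem for irreducible encoders, and of the asymptotic separation theorems.

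## I. Introduction

Shaping codes are designed for channels in which some symbols cost more than others, as when programming a flash memory cell causes wear. A code has an *expansion factor* $f$ (channel symbols per source symbol), an *average cost* $A$ (cost per channel symbol), and a *total cost* $T$ (cost per source symbol). Liu, Huang, Bergman, and Siegel [2] related these quantities for memoryless channels. Liu, Li, Huang, and Siegel [1] did so for finite-state channels.

Minimizing $T$ is called the *type-II problem* in [1]. It goes back to Shannon [4], and general symbol costs were treated by Krause [5] and Csiszár [6]. The classical converse combines a Kraft inequality for costs with Gibbs' inequality; see [7, Ch. 4]. Merhav [15] recently gave Kraft inequalities and compression bounds for information-lossless finite-state encoders, without channel costs.

Minimizing $A$ for a given $f$ is the *type-I problem*. The Markov chain of maximum entropy at a given average cost was found in [8], [9], and the corresponding capacity was studied in [10]–[12]. A fixed-length converse with a cost budget, based on a test law and a telescoping potential, appears in [16]. The main result of [1], its Theorem 5, concerns prefix-free variable-length codes for an i.i.d. source of entropy $H$. It states that on a cost-diverse graph

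$$A\ \ge\ \frac{H}{Sf}-\frac{\log_2\lambda(S)}{S},$$

where $\lambda(S)$ is the Perron root of the cost-enumerator matrix and $S>0$ is chosen so that the maxentropic chain has entropy rate $H/f$. On a cost-uniform graph, $A$ does not depend on the code.

The route to this theorem in [1] has five stages: the stationary law of a Markov chain on codewords, the edge frequencies of the output, the entropy rate of the output, its divergence from a Markov approximation, and an optimization over edge frequencies. Details are deferred to the dissertation [3], whose text we have not consulted. We compare with the argument as laid out in [1] and as carried out for memoryless channels in [2], where it rests on word-valued sources [13] and Lagrange multipliers.

In this paper, we replace these stages with two short lemmas. Lemma 1 is the classical type-II converse, applied to the kind of modified edge costs that [1] uses for code design. It bounds the cost per *codeword*, whereas $A$ is measured per *edge*. To pass from one to the other, we sum up to a stopping time, as in the use of Wald's identity in [2], [13], and we need to know how many codewords fit into $n$ edges. Lemma 2 gives a sufficient bound from the definition of $f$ alone. Its proof is the rectangle argument behind Young's inequality [17]. We do not know of an earlier use of that argument for this purpose.

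Section II describes the channel, and Section III defines the codes and proves the two lemmas. In Section IV, we prove the main theorem, determine when its parameter $S$ exists, and treat the type-II problem. Section V proves the equivalence and separation theorems, which show that the bounds are asymptotically tight. The proof of the main bound is complete at the end of Section IV-A, and no result of [1] is used anywhere.

## II. Noiseless Finite-State Channel with Cost

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a finite irreducible directed graph with at most one edge $e_{ij}$ from $v_i$ to $v_j$, and with edge costs $w(e_{ij})\ge0$. We assume that some vertex has two outgoing edges, since otherwise no information can be sent. A path $y$ has length $|y|$ and cost $W(y)$, the sum of its edge costs. Following [12], the graph is *cost-uniform* if the length and endpoints of a path determine its cost, and *cost-diverse* otherwise.

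Logarithms are to base 2. *Gibbs' inequality* states that $-\sum p_k\log p_k\le-\sum p_k\log r_k$ for a probability vector $p$ and a positive vector $r$ with $\sum r_k\le1$, with equality exactly when $p=r$.

### A. Modified costs

For $S\ge0$, let $D(S)$ have entries $2^{-Sw(e_{ij})}$ on edges and $0$ elsewhere. By the Perron–Frobenius theorem, its spectral radius $\lambda(S)$ is a simple eigenvalue with positive left and right eigenvectors $\xi$ and $\rho$. We normalize them by $\sum_i\xi_i\rho_i=1$. The numbers

$$P_{ij}(S)=\frac{2^{-Sw(e_{ij})}\rho_j}{\lambda(S)\,\rho_i}\tag{1}$$

are the transition probabilities of a Markov chain $P(S)$ on $\mathcal H$. Its stationary vertex and edge probabilities are $\hat P_{v_i}=\xi_i\rho_i$ and $\hat P_{e_{ij}}=\hat P_{v_i}P_{ij}(S)$. We write $\hat P(S)$ for this edge distribution.

The *modified cost* of an edge is $w_S(e_{ij})=-\log P_{ij}(S)$. Along a path $y$ from $v_i$ to $v_j$, these costs add up to

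$$W_S(y)=S\,W(y)+|y|\log\lambda(S)+\log(\rho_i/\rho_j).\tag{2}$$

For fixed $S$, the last term is bounded. Note that $2^{-W_S(y)}$ is the probability that the chain, started at $v_i$, begins by following $y$.

### B. Entropy and average cost

Call a probability distribution $p=(p_{ij})$ on the edges *balanced* if $p_i:=\sum_jp_{ij}=\sum_jp_{ji}$ for all $i$. Put

$$\hat H(p)=-\sum_{ij}p_{ij}\log\frac{p_{ij}}{p_i},\qquad \hat A(p)=\sum_{ij}p_{ij}w(e_{ij}).$$

For balanced $p$, Gibbs' inequality at each vertex gives

$$\hat H(p)\le\sum_{ij}p_{ij}w_S(e_{ij})=S\hat A(p)+\log\lambda(S),\tag{3}$$

because balance cancels the terms $\log(\rho_i/\rho_j)$. Equality holds exactly when $p_{ij}=p_iP_{ij}(S)$ on all edges. Hence $h(S):=\hat H(\hat P(S))$ and $a(S):=\hat A(\hat P(S))$ satisfy

$$h(S)=S\,a(S)+\log\lambda(S).\tag{4}$$

Since some vertex has two outgoing edges, $h(S)>0$.

## III. Finite-State Variable-Length Codes: A Counting Approach

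### A. Shaping codes

The source is i.i.d. on a finite alphabet $\mathcal X$ and has entropy $H>0$. Symbols of probability zero are discarded. The source is cut into blocks $B_1,B_2,\ldots$ of $q$ symbols.

A *shaping code* is a map $\phi:\mathcal V\times\mathcal X^q\to\mathcal E^*$ such that, for each $v$, the words $\phi(v,b)$ are distinct nonempty paths from $v$, none a prefix of another. Let $L$ be the largest codeword length. The encoder starts at a fixed vertex $V_0=v_0$. At step $m$ it emits $Y_m=\phi(V_{m-1},B_m)$ and moves to the last vertex $V_m$ of $Y_m$.

Write $E_1E_2\cdots$ for the edges of the output, and put $\Lambda_m=|Y_1|+\cdots+|Y_m|$, with $\Lambda_0=0$. Define

$$f=\limsup_{m\to\infty}\frac{\mathbb E\Lambda_m}{mq},\quad A(\phi)=\limsup_{n\to\infty}\frac{\mathbb EW(E_1^n)}{n},\quad T(\phi)=\limsup_{m\to\infty}\frac{\mathbb EW(Y_1\cdots Y_m)}{mq}.\tag{5}$$

The code is *irreducible* if the Markov chain $(V_m)$ is irreducible on the states it can reach. In [1], codes are assumed irreducible and the quantities in (5) are defined as ordinary limits. We assume irreducibility only where we say so.

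### B. The cost of one codeword

**Lemma 1.** For all $S\ge0$ and $m\ge0$,
$$\mathbb E\,[\,W_S(Y_{m+1})\mid B_1,\ldots,B_m\,]\ \ge\ qH.$$

*Proof.* The conditioning fixes $v=V_m$ and leaves the law of $B_{m+1}$ unchanged. By the prefix condition, the numbers $2^{-W_S(\phi(v,b))}$, $b\in\mathcal X^q$, are probabilities of disjoint events for the chain $P(S)$ started at $v$. Their sum is therefore at most 1, and Gibbs' inequality gives the claim. ∎

### C. The number of codewords

The expected number of codewords that begin within the first $n$ edges is
$$U(n)=\sum_{m\ge0}\Pr(\Lambda_m<n)\ \le\ n.$$

**Lemma 2.** $\displaystyle\limsup_{n\to\infty}\frac{U(n)}n\ \ge\ \frac1{qf}$.

*Proof.* Count the points $(m,n)$ with $\Lambda_m<n$ in the rectangle $0\le m<M$, $1\le n\le N$. For each $m$ there are at least $N-\Lambda_m$ of them. Taking expectations,

$$\sum_{n=1}^NU(n)+\sum_{m=0}^{M-1}\mathbb E\Lambda_m\ \ge\ MN.\tag{6}$$

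Let $u=\limsup U(n)/n$ and $\ell=qf$, and take $N=\lceil\ell M\rceil$. Dividing (6) by $M^2$ and letting $M\to\infty$ gives $u\ell^2/2+\ell/2\ge\ell$, that is, $u\ge1/\ell$. ∎

## IV. Optimal Shaping on a Finite-State Channel

### A. Type-I shaping

The optimization problem posed in [1] is

$$A_{\min}(f)=\min\{\hat A(p):\ p\text{ balanced},\ \hat H(p)\ge H/f\}.\tag{7}$$

By (3) and (4) at $S=0$, it is feasible exactly when $H/f\le h(0)$. The following is the main theorem [1, Theorem 5], extended to codes that need not be irreducible.

**Theorem 3.** Every shaping code $\phi$ with expansion factor $f$ satisfies

$$S\,A(\phi)+\log\lambda(S)\ \ge\ \frac Hf\qquad\text{for all }S\ge0.\tag{8}$$

In particular, if $S>0$ and $h(S)=H/f$, then

$$A(\phi)\ \ge\ A_{\min}(f)=\sum_{ij}\hat P_{e_{ij}}w(e_{ij})=\frac{H}{Sf}-\frac{\log\lambda(S)}{S}.\tag{9}$$

On a cost-uniform graph, all closed paths at $v_0$ have the same cost per edge, denoted by $-\alpha$ in [1], and every code has $A(\phi)=-\alpha$.

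*Proof.* The event $\{\Lambda_m<n\}$ is determined by $B_1,\ldots,B_m$. The codewords $Y_{m+1}$ for which it occurs make up $E_1^n$ together with fewer than $L$ further edges. So Lemma 1 and (2) give

$$qH\,U(n)\ \le\ \mathbb E\sum_{m\ge0}\mathbf 1\{\Lambda_m<n\}\,W_S(Y_{m+1})=S\,\mathbb EW(E_1^n)+n\log\lambda(S)+O(1).$$

Divide by $n$, take upper limits, and apply Lemma 2. This proves (8).

Now let $S>0$ and $h(S)=H/f$. The last expression in (9) is a lower bound on $A(\phi)$ by (8), and on $A_{\min}(f)$ by (3). By (4), it equals the cost of the feasible distribution $\hat P(S)$. This proves (9).

On a cost-uniform graph, take closed paths at $v_0$ of lengths $k$ and $k'$, and repeat them $k'$ and $k$ times, respectively. The results have equal length and hence equal cost, so the two paths have the same cost per edge. Closing $E_1^n$ with a return path of fewer than $|\mathcal V|$ edges now gives $W(E_1^n)=-\alpha n+O(1)$. ∎

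**Remark 1.** The proof applies unchanged when the codebook for $B_{m+1}$ depends arbitrarily on $m$ and $B_1,\ldots,B_m$. Each codebook must still be a prefix-free family of paths from the current vertex, with lengths bounded by a fixed $L$.

### B. The equation for $S$

The statement in [1] presupposes that $h(S)=H/f$ has a solution, and it also writes $H/f$ as the entropy rate of the output. The proof above needs neither fact. For completeness, the next two lemmas address both.

**Lemma 4.** The functions $a$ and $h$ are continuous and nonincreasing on $[0,\infty)$. Let $a_\infty$ and $h_\infty$ be their limits as $S\to\infty$.

1. On a cost-diverse graph, both are strictly decreasing. Thus $h(S)=H/f$ has a solution $S\ge0$ exactly when $h_\infty<H/f\le h(0)$, and the solution is unique.
2. On every graph, every code satisfies $H/f\le h(0)$ and $A(\phi)\ge A_{\min}(f)$. Moreover, $A_{\min}(f)=a(0)$ if $H/f=h(0)$, and $A_{\min}(f)=a_\infty$ if $H/f\le h_\infty$.

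*Proof.* Continuity holds because the Perron root is simple. Let $S>S'\ge0$. Apply (3) to $\hat P(S)$ with parameter $S'$, and to $\hat P(S')$ with parameter $S$. With (4), this gives

$$S'\,[a(S')-a(S)]\ \le\ h(S')-h(S)\ \le\ S\,[a(S')-a(S)].$$

So both differences are nonnegative. If $P(S)\ne P(S')$, both inequalities are strict and both differences are positive. If $P(S)=P(S')$, then $W_S=W_{S'}$. By (2), the length and endpoints of a path $y$ then determine $(S-S')W(y)$, so the graph is cost-uniform. This proves part 1.

Setting $S=0$ in (8) gives $H/f\le h(0)$. If $h_\infty<H/f<h(0)$, then (9) applies. For the other cases, use (4) to write (8) as

$$A(\phi)\ \ge\ a(S)+\frac{H/f-h(S)}{S},\qquad S>0.$$

By (3), the same lower bound holds for $A_{\min}(f)$. If $H/f=h(0)$, the fraction is nonnegative, and $S\to0$ gives the lower bound $a(0)$. The feasible distribution $\hat P(0)$ attains it. If $H/f\le h_\infty$, then $S\to\infty$ gives the lower bound $a_\infty$. Every $\hat P(S)$ is then feasible, so $A_{\min}(f)=a_\infty$. ∎

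**Example 1.** Take the complete graph with loops on three vertices. Give cost 1 to the edges entering the third vertex and cost 0 to the rest. This graph is cost-diverse, and every row of $P(S)$ is $(1,1,2^{-S})/(2+2^{-S})$. Hence $h_\infty=1$, and the equation for $S$ has no solution when $H/f\le1$.

The remaining results use the law of large numbers for finite irreducible Markov chains: from any initial law, the time average of a function of the state converges almost surely to its stationary mean [18, Theorem 1.10.2]. The second identity in the next lemma is an instance of the conservation of entropy [13], [14].

**Lemma 5.** An irreducible code satisfies $T(\phi)=fA(\phi)$, and its output has entropy rate $\lim_n H(E_1^n)/n=H/f$.

*Proof.* The pairs $(V_{m-1},B_m)$ form a finite irreducible chain. So $\Lambda_m/m$ and $W(Y_1\cdots Y_m)/m$ converge almost surely to constants, which are $qf$ and $qT(\phi)$ by bounded convergence. Since codeword lengths are bounded, $W(E_1^n)/n\to T(\phi)/f$ and $\#\{m:\Lambda_m<n\}/n\to1/(qf)$ almost surely. Bounded convergence gives $A(\phi)=T(\phi)/f$ and $U(n)/n\to1/(qf)$.

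By the chain rule, $H(E_1^n)=\sum_{m\ge0}I(B_{m+1};E_1^n\mid B_1^m)$. Given a value of $B_1^m$, the mutual information is at most $qH$. It is $0$ if $\Lambda_m\ge n$. It is $qH$ if $\Lambda_m<n-L$, because $B_{m+1}$ can then be decoded from $E_1^n$. Hence $qH\,U(n-L)\le H(E_1^n)\le qH\,U(n)$, and the claim follows. ∎

### C. Type-II shaping

The next theorem is [1, Theorem 6]. We take the minimum total cost to mean the infimum over codes of all block lengths.

**Theorem 6.** If $\mathcal H$ has no cycle of cost 0, then $\lambda(S^\star)=1$ for some $S^\star>0$, and

$$\inf_\phi T(\phi)=\min_f fA_{\min}(f)=\frac H{S^\star}.$$

The minimum over $f$ is attained by the distribution $\hat P(S^\star)$ at

$$f^\star=\frac{H}{h(S^\star)}=\frac{H}{S^\star a(S^\star)}.$$

If $\mathcal H$ has a cycle of cost 0, then $fA_{\min}(f)$ is strictly decreasing in $f$ on the range $h_\infty<H/f\le h(0)$, and it is zero when $H/f\le h_\infty$.

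*Proof.* In the first case, every path with $|\mathcal V|$ edges has positive cost. So $D(S)^{|\mathcal V|}\to0$ and $\lambda(S)\to0$ as $S\to\infty$. Since $\log\lambda(0)=h(0)>0$, the value $S^\star$ exists.

Summing Lemma 1 over $m<M$ and using (2) gives $MqH\le S^\star\,\mathbb EW(Y_1\cdots Y_M)+O(1)$. Hence $T(\phi)\ge H/S^\star$. Likewise, (3) gives $fA_{\min}(f)\ge H/S^\star$, and (4) gives equality at $f^\star$. Theorem 8 below supplies codes whose total cost tends to $f^\star a(S^\star)=H/S^\star$.

In the second case, take a cycle of cost 0 and length $k$. By (2), the chain $P(S)$ started on the cycle follows it once around with probability $\lambda(S)^{-k}$. Some vertex of the cycle has a second outgoing edge, since otherwise the cycle would be the whole graph. Hence $\lambda(S)>1$ for all $S\ge0$.

For $f_1<f_2$ in the stated range, choose $S>0$ with $h(S)=H/f_2$. By (3) and (4),

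$$f_2A_{\min}(f_2)=\frac{H-f_2\log\lambda(S)}S<\frac{H-f_1\log\lambda(S)}S\le f_1A_{\min}(f_1).$$

Finally, (4) gives $0\le Sa(S)\le h(0)$. So $a_\infty=0$, and Lemma 4 gives the last claim. ∎

## V. Design of Optimal Shaping Codes

### A. Equivalence theorem

Let $T_S(\phi)$ be the total cost of $\phi$ under the modified costs $w_S$. Lemma 1 shows that $T_S(\phi)\ge H$. Approaching this type-II bound is equivalent to approaching the type-I bound.

**Theorem 7.** Let $S>0$ and $f=H/h(S)$. Let $\phi_k$ be irreducible codes with expansion factors $f_k$ and average costs $A_k$. Then $T_S(\phi_k)\to H$ if and only if $f_k\to f$ and $A_k\to A_{\min}(f)=a(S)$.

*Proof.* By (2) and Lemma 5,

$$T_S(\phi_k)=f_k\,[SA_k+\log\lambda(S)].\tag{10}$$

Together with (4), this proves the "if" part.

Conversely, suppose that $\delta_k:=T_S(\phi_k)-H\to0$, and let $S'\ge0$. Applying (3) to $\hat P(S')$ and using (4) gives $\log\lambda(S')-\log\lambda(S)\le-(S'-S)a(S')$. Combining this with (10) and with (8) at $S'$, we obtain

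$$(S'-S)\,[A_k-a(S')]\ \ge\ (S'-S)A_k+\log\frac{\lambda(S')}{\lambda(S)}\ \ge\ -\frac{\delta_k}{f_k}.$$

The right side tends to 0, because $f_k\ge H/h(0)$. So $\liminf A_k\ge a(S')$ for $S'>S$, and $\limsup A_k\le a(S')$ for $S'<S$. By continuity, $A_k\to a(S)$. Then (10) and (4) give $f_k\to f$. ∎

**Remark 2.** The "only if" part is [1, Theorem 8], read with the same parameter $S$ in its hypothesis and its conclusion. The "if" part at $S=S^\star$ gives [1, Theorem 9], because $T_{S^\star}=S^\star T$ and $A_{\min}$ is continuous at $f^\star$. This continuity follows from Lemma 4 on a cost-diverse graph. On a cost-uniform graph, $A_{\min}$ is constant.

### B. Separation theorem

We use a block code made of closed paths, an idea due to [10]. It replaces the generalized Varn code of [1], which we do not analyze.

**Theorem 8.** Let $S\ge0$ and $0<H/f\le h(S)$. There are irreducible codes whose expansion factors, average costs, and total costs tend to $f$, $a(S)$, and $fa(S)$. Each is a zero-padded binary Huffman code followed by a fixed-length shaping code for bits. The expansion factors and average costs of these inner codes tend to $f/H$ and $a(S)$.

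*Proof.* Fix $\varepsilon>0$ with $R:=H/f-(S+1)\varepsilon>0$, and run $P(S)$ from $v_0$ for $n$ steps. For large $n$, the paths whose cost is within $\varepsilon n$ of $na(S)$ have total probability at least $1/2$. By (2) and (4), each has probability at most $2^{-n(h(S)-S\varepsilon)+O(1)}$. So there are at least $2^{n(R+\varepsilon)-O(1)}$ of them.

For large $n$, we can therefore choose $2^k$ such paths with a common last vertex, where $k=\lfloor nR\rfloor$. Append to each the same shortest return path to $v_0$. This gives $2^k$ closed paths of a common length $n'=n+O(1)$, each with cost per edge within $2\varepsilon$ of $a(S)$. Assigning them to the $k$-bit strings defines the inner code.

Take a Huffman code for $\mathcal X^q$, whose mean length lies in $[qH,qH+1)$. Pad each word with zeros to a multiple of $k$ bits, and apply the inner code to each $k$-bit piece. Both operations preserve the prefix condition. This defines $\phi(v_0,\cdot)$. At any other vertex, prefix these words with a fixed path to $v_0$.

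Every codeword ends at $v_0$, so the code is irreducible. Its average cost is within $2\varepsilon$ of $a(S)$, and its expansion factor lies between $Hn'/k$ and $(H+k/q)\,n'/k$. Let $q\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. The total cost converges by Lemma 5. ∎

If $h_\infty<H/f\le h(0)$, choose $S$ with $h(S)=H/f$. If $H/f\le h_\infty$, let $S\to\infty$. In both cases, the average costs tend to $A_{\min}(f)$. The choice $S=S^\star$, $f=f^\star$ gives total costs tending to $H/S^\star$. By Lemma 4 and Theorem 6 with $H=1$, the inner codes are themselves asymptotically optimal for uniform bits. This gives the separation theorems [1, Theorems 11 and 12], with optimality attained in the limit.
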